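# Worst-case stability of monotone two-stage stochastic linear variational inequalities with affine data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage stochastic linear variational inequalities with $n$ first stage and $m$ second stage variables. The data are affine in a random vector whose density is bounded away from zero on $[0,1]^s$, the block coefficient matrix is positive semidefinite, and the recourse matrix is positive definite. We prove that the residual satisfies a Hölder error bound. For $s\ge2$ and $m\ge2(n+s)$, the worst-case order of this bound lies between $(m/(3s))^{n(s-1)}$ and $(112m/s)^{n(s-1)}$. The lower bound comes from an explicit instance with a uniform distribution and a unique solution. This instance also limits stability in total variation, the exponential rate of sample average approximation, and the accuracy of arbitrary estimators. If the recourse matrix is constant, or the block matrix is symmetric, the worst-case order is exactly $s+1$.

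**Keywords** two-stage stochastic variational inequality · growth function · error bound · random recourse · sample complexity

## 1 Introduction

This paper concerns the problem

$$\begin{cases}0\in Ax+\mathbb E_P[B(\xi)y(\xi)]+q_1+\mathcal N_X(x),\\ 0\le y(\xi)\perp M(\xi)y(\xi)+N(\xi)x+q_2(\xi)\ge0\quad\text{for }P\text{-a.e. }\xi\in\Xi,\end{cases}\tag{1}$$

where $X=[l,u]\subset\mathbb R^n$ is a bounded box, $\mathcal N_X$ is its normal cone, $y(\xi)\in\mathbb R^m$ and $\Xi\subset\mathbb R^s$. We call $M(\xi)$ the recourse matrix and

$$G(\xi)=\begin{pmatrix}A&B(\xi)\\N(\xi)&M(\xi)\end{pmatrix}$$

the block matrix. When the second stage has a unique solution $y^*(x,\xi)$, put

$$F(x,\xi)=Ax+B(\xi)y^*(x,\xi)+q_1,\qquad \Phi_P(x)=\mathbb E_P[F(x,\xi)].$$

The set $S(P)$ of first stage solutions is then the zero set of the residual $r_P(x)=\|x-\Pi_X(x-\Phi_P(x))\|$, where $\Pi_X$ is the projection onto $X$.

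Chen, Sun and Xu [5] analysed the complementarity version of (1) with $G(\xi)$ positive definite. The recent estimates of Chen, Guo and Lee [3] use the same hypothesis. Rockafellar and Sun [15] allowed $G(\xi)$ to be positive semidefinite, with finitely many scenarios. Under strong monotonicity, and also for finitely many scenarios by Robinson's theorem [14], the distance to $S(P)$ is at most a multiple of $r_P$.

Jiang, Chen and Chen [8] dispensed with both restrictions. They expressed stability in total variation, and the exponential rate of sample average approximation (SAA), through the growth function

$$\psi_P(\tau)=\min\{r_P(x)^2:x\in X,\ d(x,S(P))\ge\tau\}.$$

Chen, Shapiro and Sun [4] used a similar modulus. It is noted in [8] that polynomial growth of $\psi_P$ would give Hölder stability, but the order of growth is left undetermined.

We determine how large this order can be in the setting of the numerical experiments of [8], namely affine data on a cube, when $G(\xi)$ is only positive semidefinite and $M(\xi)$ remains positive definite (Assumption 1 below). Let $\theta(n,m,s)$ be the worst-case order $\theta$ in the bound $d(x,S(P))^\theta\le Cr_P(x)$. Our main result is

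$$\Big(\max\Big\{2,\frac m{3s}\Big\}\Big)^{n(s-1)}\le\theta(n,m,s)\le\Big(\frac{112\,m}s\Big)^{n(s-1)}\qquad\text{if }s\ge2,\ m\ge2(n+s).\tag{2}$$

Thus the order is exponential in the *product* of the two dimensions. For fixed $n$ and $s$, it grows exactly like $m^{n(s-1)}$, up to constant factors.

The lower bound already has consequences at constant accuracy. With $m=n+2s$, locating a solution in the unit box to within $1/16$ can require a sample size doubly exponential in $n(s-1)$, whatever the estimator. This behaviour needs both a random recourse matrix and a nonsymmetric block matrix. If either is absent, the worst-case order is $s+1$.

The closest quantitative results that we know concern deterministic inequalities. Convex quadratic systems were treated by Wang and Pang [18], and convex polynomial systems by Borwein, Li and Yao [1]. The tight order $p^n$ for convex polynomials of degree $p$ appears in [19]. Li, Mordukhovich, Nghia and Pham [10] gave explicit upper bounds for polynomial semi-infinite systems, under a constraint qualification on the index set. These results do not cover (1), where $\Phi_P$ need not be semialgebraic.

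We borrow several ideas. Chains of powers are classical examples in this subject [1,9], and our instance nests one such chain inside another. Our description of $S(P)$ follows the classical one for monotone linear complementarity problems [11]. The induction on dimension is a facial reduction argument, as in [16,18]. Bounding algebraic degrees through generic or deformed Lagrange systems comes from [7,13].

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and $d(\mathcal A,\mathcal B)=\sup_{a\in\mathcal A}d(a,\mathcal B)$. As in [8], $\mathbb D_{TV}(P,Q)=\sup_{|g|\le1}|\mathbb E_Pg-\mathbb E_Qg|$. Positive (semi)definite matrices need not be symmetric. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the instance and on objects fixed in the argument.

Section 2 proves the upper bounds, and section 3 applies them to SAA. Section 4 contains the example and the proof of (2). Section 5 concludes.

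## 2 Quantitative stability

We reduce (1) to linear inequalities $a_j(\xi)^Tv\le b_j(\xi)$ indexed by $\xi$. The main difficulty is that $a_j(\xi)$ may approach zero. We control the resulting loss by an algebraic degree.

### 2.1 Prerequisites

**Assumption 1**

(i) $\Xi=[0,1]^s$, and $P$ dominates a positive multiple of Lebesgue measure on $\Xi$.

(ii) $B,M,N$ and $q_2$ are affine in $\xi$.

(iii) For every $\xi\in\Xi$, $G(\xi)$ is positive semidefinite and $M(\xi)$ is positive definite.

If $0\le y\perp w\ge0$ and $0\le y'\perp w'\ge0$, then

$$(y-y')^T(w-w')\le0.\tag{3}$$

By compactness, $M(\xi)$ is uniformly positive definite. Hence $y^*$ is well defined, and (3) shows that $y^*$ and $F$ are bounded and Lipschitz on $X\times\Xi$. In particular, $S(Q)$ is nonempty and compact for every distribution $Q$ on $\Xi$. Since $\Pi_X$ is nonexpansive,

$$r_P(x)\le\|\Phi_P(x)-\Phi_Q(x)\|\lesssim\mathbb D_{TV}(P,Q)\qquad\text{for }x\in S(Q).\tag{4}$$

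**Definition 1** An instance has an *error bound of order* $\theta$ if $d(x,S(P))^\theta\lesssim r_P(x)$ on $X$, or equivalently if $\tau^{2\theta}\lesssim\psi_P(\tau)$. We denote by $\theta(n,m,s)$ the infimum of the orders that are valid for all instances of these dimensions satisfying Assumption 1.

We use Hoffman's bound [6]: the distance to the nonempty solution set of a finite linear system is at most a constant times the largest violation, and the constant depends only on the coefficient matrix. We also use the multihomogeneous Bézout theorem.

**Proposition 1 ([12])** *Divide $n_1+n_2+n_3$ complex unknowns into groups of sizes $n_1,n_2,n_3$. Consider equally many polynomial equations, the $i$th having degree at most $d_{ij}$ in group $j$. The number of isolated solutions is at most the coefficient of $\alpha^{n_1}\beta^{n_2}\gamma^{n_3}$ in $\prod_i(d_{i1}\alpha+d_{i2}\beta+d_{i3}\gamma)$.*

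Throughout the paper,

$$D=2^{s-1}\binom{2m+s}{s-1}.$$

Polynomials denoted by $R$ may have complex coefficients.

**Lemma 1** *Let $f_0,\dots,f_\ell$ be real polynomials in $(t,\eta,y)\in\mathbb R\times\mathbb R^{s-1}\times\mathbb R^m$, each of degree at most one in $\eta$ and at most one in $y$. Let*

$$\Gamma_t=\{(\eta,y):f_i(t,\eta,y)\ge0,\ 1\le i\le\ell\},$$

*and suppose that these inequalities include constant lower and upper bounds on all coordinates. For a fixed matrix $Z$, put*

$$h(t,v)=\max_{(\eta,y)\in\Gamma_t}\{f_0(t,\eta,y)+v^TZ\eta\}.$$

*There are a nonzero polynomial $R_0(t,v)$ and finitely many nonzero polynomials $R_i(t,v,\omega)$, $i\ge1$, the latter of degree at most $D$ in $(v,\omega)$, with the following property. If $\Gamma_t\ne\emptyset$ and $R_0(t,v)\ne0$, then $R_i(t,v,h(t,v))=0$ for some $i\ge1$.*

*Proof* Consider the perturbed problem

$$\max\{f_0+c^T\eta+c'^Ty:\ f_i+\epsilon_i\ge0,\ 1\le i\le\ell\}.\tag{5}$$

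For an index set $I$ of size $\nu\le s-1+m$, its Lagrange system, with objective value $\omega$, is

$$\begin{aligned}\epsilon_i&=-f_i\quad(i\in I),& c&=-\nabla_\eta\Big(f_0+\sum_{i\in I}\mu_if_i\Big),\\ c'&=-\nabla_y\Big(f_0+\sum_{i\in I}\mu_if_i\Big),&\omega&=f_0+c^T\eta+c'^Ty.\end{aligned}\tag{6}$$

These formulas define a polynomial map $\Psi_I:(t,\eta,y,\mu)\mapsto(t,\epsilon_I,c,c',\omega)$ between complex spaces. The target has one more dimension than the source. Call $I$ *essential* if the Zariski closure of the image is a hypersurface, and in that case let $R_I$ be its irreducible equation.

We first show that the degree $D_I$ of $R_I$ in $(c,\omega)$ is at most $D$. The source and the hypersurface have equal dimension. So the fibres of $\Psi_I$ over the hypersurface are finite and nonempty, except over a set of codimension at least two in the target.

Choose a direction in $(c,\omega)$-space along which $R_I$ has degree $D_I$. A generic line in the target with this direction misses the exceptional set. Since $R_I$ is irreducible, the line meets the hypersurface in $D_I$ distinct points. Parametrize it by $\lambda$. Then (6) becomes a square system in the groups $\eta$, $y$ and $(\mu,\lambda)$, with finitely many solutions and at least $D_I$ of them. By Proposition 1, $D_I$ is at most the coefficient of $\alpha^{s-1}\beta^m\gamma^{\nu+1}$ in

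$$(\alpha+\beta)^\nu(\beta+\gamma)^{s-1}(\alpha+\gamma)^m(\alpha+\beta+\gamma).$$

A contributing term is determined by the $s-1$ factors that supply $\alpha$, together with the choices in the factors $\beta+\gamma$. Hence $D_I\le2^{s-1}\binom{\nu+m+1}{s-1}\le D$.

Next we discard degenerate parameters. By Sard's theorem, the pairs $(t,\epsilon)$ for which the active gradients are dependent at some feasible point of (5) form a null set. This set is semialgebraic, so it lies in a proper algebraic set. If $I$ is not essential, the image of $\Psi_I$ has codimension at least two, so its projection along $\omega$ also lies in a proper algebraic set. Choose a nonzero polynomial $R_*(t,\epsilon,c,c')$ vanishing on all these sets. Where $R_*\ne0$, every maximizer of (5) satisfies (6) for an essential $I$.

Finally we remove the perturbation. Choose real $(\epsilon^0,c^0,c'^0)$, with $\epsilon^0>0$, at which none of $R_*$ and the $R_I$ vanishes identically in $(t,\omega)$. Substitute

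$$(\epsilon,c,c')=(\rho\epsilon^0,\ Z^Tv+\rho c^0,\ \rho c'^0).$$

The resulting polynomials are nonzero, as one sees at $\rho=1$, $v=0$. Let $R_0$ and $\tilde R_I$ be the coefficients of the lowest powers of $\rho$ that occur in them. Each $\tilde R_I$ has degree at most $D$ in $(v,\omega)$.

Suppose $\Gamma_t\ne\emptyset$ and $R_0(t,v)\ne0$. Then $R_*\ne0$ for all small $\rho>0$. As $\rho\downarrow0$, the compact feasible sets of (5) decrease to $\Gamma_t$, so the optimal values tend to $h(t,v)$. Along a sequence $\rho\downarrow0$, they are roots of a single $R_I$. Dividing by the lowest power of $\rho$ and passing to the limit gives $\tilde R_I(t,v,h(t,v))=0$. □

The next lemma turns a degree bound into an estimate that is uniform in $v$.

**Lemma 2** *Let $g(t,v)$ be continuous for $0<t\le t_0$ and $v$ in a Euclidean space. Suppose that $g(t,0)=0$ and that each $g(t,\cdot)$ is $L$-Lipschitz. Suppose also that the graph of $g$ is covered by the zero sets of finitely many nonzero polynomials $R_i(t,v,\omega)$ of degree at most $D$ in $(v,\omega)$. Then, for $v$ in any fixed bounded set,*

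$$|g(\tau,v)-g(t,v)|\lesssim t^{1/D}\qquad(0<\tau\le t\le t_0).$$

*Proof* Since $|g(t,v)|\le L\|v\|$, it suffices to treat small $t$. After division by powers of $t$, each $R_i(0,\cdot,\cdot)$ is nonzero. Choose $e$ with $L\|e\|\le1/2$ such that the top homogeneous part of each $R_i(0,\cdot,\cdot)$ is nonzero at $(e,1)$.

Fix $t$ and $v$. By the contraction principle, for $0<\tau\le t$ the equation

$$g(\tau,v+\lambda e)=g(t,v)+\lambda$$

has a unique solution $\lambda(\tau)$. It is continuous in $\tau$, with $\lambda(t)=0$ and $|\lambda(\tau)|\le4L\|v\|$.

The polynomials $\pi_i(\lambda)=R_i(0,v+\lambda e,g(t,v)+\lambda)$ have degree at most $D$, and their leading coefficients are nonzero and independent of $(t,v)$. For each $\tau$, some $R_i$ vanishes at $(\tau,v+\lambda(\tau)e,g(t,v)+\lambda(\tau))$. For that $i$ we have $|\pi_i(\lambda(\tau))|\lesssim t$. When $t$ is small, this $\pi_i$ is nonconstant, and $\lambda(\tau)$ is within $Ct^{1/D}$ of one of its complex roots.

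The range of $\lambda(\cdot)$ is therefore an interval containing $0$ that is covered by a bounded number of discs of radius $Ct^{1/D}$. Hence $|g(\tau,v)-g(t,v)|\le\frac32|\lambda(\tau)|\lesssim t^{1/D}$. □

### 2.2 Structure of solutions

Call $x\in X$ a *$\varrho$-solution* if

$$\langle\Phi_P(x),x-x'\rangle\le\varrho\|x-x'\|\qquad\text{for all }x'\in X.$$

For any $x\in X$, the point $\Pi_X(x-\Phi_P(x))$ is at distance $r_P(x)$ from $x$. By the projection inequality and the Lipschitz continuity of $\Phi_P$, it is a $\varrho$-solution with $\varrho\lesssim r_P(x)$. To obtain an error bound of order $\theta\ge1$, it therefore suffices to prove $d(x,S(P))^\theta\lesssim\varrho$ for $\varrho$-solutions with $\varrho\le1$.

Fix a point of $S(P)$ and translate it to the origin. This preserves Assumption 1. Write $\bar y(\xi)=y^*(0,\xi)$ and $\bar w(\xi)=M(\xi)\bar y(\xi)+q_2(\xi)$.

**Proposition 2** *Under Assumption 1, there are a subspace $V\subseteq\mathbb R^n$ and finitely many pairs $(a_j,b_j)$ as follows. Each $a_j:\Xi\to V$ is affine, and each $b_j$ is a nonnegative constant or a component of $\bar y$ or $\bar w$. With*

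$$\Delta(v)=\max_j\max_{\xi\in\Xi}\big(a_j(\xi)^Tv-b_j(\xi)\big)_+,$$

*we have $S(P)=\{v\in V:\Delta(v)=0\}$. Moreover, if $x$ is a $\varrho$-solution and $v$ is its orthogonal projection onto $V$, then*

$$\|x-v\|+\Delta(v)\lesssim\varrho+\langle\Phi_P(x),x\rangle^{1/(s+2)}.\tag{7}$$

*Proof* Let $H(\xi)$ be the symmetric part of $G(\xi)$, and let $H_0$ be its value at the centre of the cube. As $H$ is affine and positive semidefinite on $\Xi$,

$$H(\xi)\preceq2H_0\ \text{ on }\Xi,\qquad H(\xi)\succeq\tfrac12H_0\ \text{ on }[\tfrac14,\tfrac34]^s.$$

In particular, $\ker H_0\subseteq\ker H(\xi)$. Since $M$ is positive definite, $\ker H_0$ contains no vector $(0,y)$ with $y\ne0$. Thus $\ker H_0=\{(v,Tv):v\in V\}$ for a subspace $V$ and a linear map $T$.

For $v\in V$, define

$$\hat y(\xi)=\bar y(\xi)+Tv,\qquad\hat w(\xi)=\bar w(\xi)+(N(\xi)+M(\xi)T)v,\qquad\hat\Phi=Av+\mathbb E_P[B\hat y]+q_1.$$

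Consider the system

$$\begin{gathered}l\le v\le u,\qquad\hat y(\xi)\ge0,\quad\hat w(\xi)\ge0\quad(\xi\in\Xi),\\ \langle\hat\Phi,v-x'\rangle+\mathbb E_P[\hat y^T\hat w]\le0\quad(x'\text{ a vertex of }X).\end{gathered}\tag{8}$$

The quadratic part of the last expression is $\mathbb E_P[(v,Tv)^TH(\xi)(v,Tv)]=0$. Since $v=0$ is feasible, (8) has the form $a_j(\xi)^Tv\le b_j(\xi)$ described in the statement.

Suppose $v$ satisfies (8). The two quantities $\max_{x'\in X}\langle\hat\Phi,v-x'\rangle$ and $\mathbb E_P[\hat y^T\hat w]$ are nonnegative and have a nonpositive sum. Both vanish, so $(v,\hat y)$ solves (1).

Now let $x$ and $v$ be as in (7). Put $e=x-v$, $z(\xi)=y^*(x,\xi)-\hat y(\xi)$ and $\chi=\langle\Phi_P(x),x\rangle$. Since $(x,y^*(x,\xi)-\bar y(\xi))=(v,Tv)+(e,z(\xi))$, inequality (3) gives

$$(e,z(\xi))^TH(\xi)(e,z(\xi))\le\langle F(x,\xi)-F(0,\xi),x\rangle.$$

The expectation of the right side is at most $\chi$, because $0\in S(P)$. The form $H_0$ is positive definite on $V^\perp\times\mathbb R^m$. Integration over $[\frac14,\frac34]^s$ therefore yields $\|e\|^2\lesssim\chi$. On all of $\Xi$,

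$$\|z\|^2\lesssim(0,z)^TH(\xi)(0,z)\lesssim(e,z)^TH(\xi)(e,z)+\|e\|^2,$$

so $\mathbb E_P\|z\|^2\lesssim\chi$.

The function $z$ is bounded and Lipschitz, uniformly in $x$. If $\zeta=\max_\Xi\|z\|$, then $\|z\|\ge\zeta/2$ on a subcube of $\Xi$ whose side is a fixed multiple of $\zeta$. Hence $\zeta^{s+2}\lesssim\chi$.

The quantities $v,\hat y,\hat w,\hat\Phi$ differ by $O(\|e\|+\zeta)$ from $x$, $y^*(x,\cdot)$, its slack, and $\Phi_P(x)$, respectively. Thus (8) is violated by at most $O(\varrho+\|e\|+\zeta)$, which proves (7). Finally, if $x\in S(P)$, we may take $\varrho=0$, and then $\chi=0$. So (7) gives $x\in V$ and $\Delta(x)=0$. □

### 2.3 Quantitative stability

**Lemma 3** *In the setting of Proposition 2, let $E$ be a subspace of $V$. On every bounded subset of $E$,*

$$d(v,S(P))^{(D+1)^{\dim E}}\lesssim\Delta(v).$$

*Proof* We use induction on $\dim E$. The case $E=\{0\}$ is trivial. Otherwise, replace each $a_j$ by its projection onto $E$, written in an orthonormal basis of $E$. For $t>0$, let

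$$g(t,v)=\max\big\{t^{-1}\big(a_j(\xi)^Tv-b_j(\xi)\big)_+:\ j,\ \xi\in\Xi\text{ with }\|a_j(\xi)\|_\infty=t\big\},$$

where $\max\emptyset=0$. Put $\bar\Delta(v)=\sup_{t>0}g(t,v)$. We first prove

$$\bar\Delta(v)\lesssim\Delta(v)^{1/(D+1)}.\tag{9}$$

The set $\{\xi\in\Xi:\|a_j(\xi)\|_\infty=t\}$ is the union of the polytopes

$$\{\xi\in\Xi:\ \pm(a_j(\xi))_i=t,\ \|a_j(\xi)\|_\infty\le t\}.$$

Each of these is nonempty for a closed, possibly empty, interval of values of $t$. For small $t_0$, each is therefore empty throughout $(0,t_0]$ or nonempty throughout. In the second case it varies continuously with $t$, by Hoffman's bound. So $g$ is continuous for $0<t\le t_0$. Also $g(t,0)=0$, and $g(t,\cdot)$ is $\sqrt n$-Lipschitz.

For a polytope that is nonempty throughout, $(a_j)_i$ is nonconstant. Use $\pm(a_j(\xi))_i=t$ to eliminate one coordinate of $\xi$, and denote the others by $\eta$. Then $a_j(\xi)=a^0+ta^1+Z\eta$ for fixed $a^0,a^1,Z$.

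The graph of $\bar y$ is a finite union of sets, one for each complementarity pattern. Each is described by inequalities of degree at most one in $\xi$ and at most one in $y$, to which we may add constant bounds on $y$. The function $b_j$ is given by an expression of the same kind.

Apply Lemma 1, with $f_0=-b_j$, to every polytope and pattern. In the resulting polynomials, replace $\omega$ by $t\omega-(a^0+ta^1)^Tv$. They remain nonzero and of degree at most $D$ in $(v,\omega)$. Together with $\{\omega=0\}$, their zero sets cover the graph of $g$ over a dense set of $(t,v)$, and hence everywhere by continuity.

For $\tau\ge t$ we have $g(\tau,v)\le\Delta(v)/t$. For $\tau<t$ we use Lemma 2. This gives

$$\bar\Delta(v)\lesssim\Delta(v)/t+t^{1/D}\qquad(0<t\le t_0).$$

Taking $t=\min\{t_0,\Delta(v)^{D/(D+1)}\}$ proves (9) when $\Delta(v)>0$. The case $\Delta(v)=0$ is immediate.

Now let $\mathcal C$ be the closure of the set of pairs $(a_j(\xi),b_j(\xi))/\|a_j(\xi)\|_\infty$ with $a_j(\xi)\ne0$. Every $(a,b)\in\mathcal C$ satisfies $\|a\|_\infty=1$, $b\ge0$ and $a^Tv-b\le\bar\Delta(v)$. The set $\mathcal C_0=\{a:(a,0)\in\mathcal C\}$ is compact. There are two cases.

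*Case 1: $0\in\operatorname{conv}\mathcal C_0$.* Write $0=\sum_i\mu_ia^{(i)}$ with $\mu_i>0$ and $a^{(i)}\in\mathcal C_0$. The inequalities $\langle a^{(i)},v\rangle\le\bar\Delta(v)$ imply $|\langle a^{(1)},v\rangle|\lesssim\bar\Delta(v)$. Let $E'$ be the hyperplane of $E$ orthogonal to $a^{(1)}$, and let $v'$ be the projection of $v$ onto $E'$. By (9) and the Lipschitz continuity of $\Delta$,

$$\|v-v'\|+\Delta(v')\lesssim\Delta(v)^{1/(D+1)}.$$

The induction hypothesis for $E'$ gives the assertion.

*Case 2: $0\notin\operatorname{conv}\mathcal C_0$.* By separation and compactness, there are $v^0\in E$ and $\delta>0$ such that $a^Tv^0\le-\delta$ whenever $(a,b)\in\mathcal C$ and $b\le\delta$. A small positive multiple $v^1$ of $v^0$ then satisfies $a^Tv^1-b\le-\delta'<0$ on all of $\mathcal C$. The point

$$\frac{\delta'v+\bar\Delta(v)v^1}{\delta'+\bar\Delta(v)}$$

satisfies every constraint with $a_j(\xi)\ne0$. It satisfies the others because $b_j\ge0$. Hence $d(v,S(P))\lesssim\bar\Delta(v)$, and (9) completes the proof. □

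**Theorem 1** *Under Assumption 1, problem (1) has an error bound of order*

$$\theta_+=(s+2)(D+1)^n.$$

*Moreover, $d(S(Q),S(P))\lesssim\mathbb D_{TV}(P,Q)^{1/\theta_+}$ for all distributions $Q$ on $\Xi$.*

*Proof* A $\varrho$-solution satisfies $\langle\Phi_P(x),x\rangle\lesssim\varrho$. For $\varrho\le1$, (7) gives $\|x-v\|+\Delta(v)\lesssim\varrho^{1/(s+2)}$. Lemma 3 with $E=V$ yields the error bound, and (4) yields the second assertion. □

In two special cases, the dependence of the order on $n$ and $m$ disappears.

**Theorem 2** *Let Assumption 1 hold. Suppose that $M$ is constant, or that $G(\xi)$ is symmetric for every $\xi$. Then $S(P)$ is a polytope, and Theorem 1 holds with $s+1$ in place of $\theta_+$. For all $n,m,s\ge1$, no smaller order of error bound is valid throughout either class.*

*Proof* If $M$ is constant, then $\bar y$ and $\bar w$ are affine on each of finitely many polytopes covering $\Xi$. Only the vertices of these polytopes matter in $\Delta$. If $G$ is symmetric, then $G(\xi)(v,Tv)=0$, so $\hat w=\bar w$ and every $a_j$ is constant. In both cases, $\Delta$ is the largest violation of a finite linear system. Hence $S(P)$ is a polytope.

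Apply (7) and Hoffman's bound with each vertex $x^*$ of $S(P)$ as the origin. For every $\varrho$-solution $x$ and every such vertex,

$$\delta:=d(x,S(P))\lesssim\varrho+\langle\Phi_P(x),x-x^*\rangle^{1/(s+2)}.$$

The affine function $x'\mapsto\langle\Phi_P(x),x-x'\rangle$ is at most $\varrho\delta$ at the point of $S(P)$ nearest to $x$. It is therefore at most $\varrho\delta$ at some vertex. Thus $\delta\lesssim\varrho+(\varrho\delta)^{1/(s+2)}$, which gives $\delta^{s+1}\lesssim\varrho$.

For sharpness, take $n=m=1$, $X=[0,1]$, $A=B=M=N=1$, $q_1=-s/2$ and $q_2=-\sum_i\xi_i$, with $P$ uniform. This instance belongs to both classes. It has $S(P)=\{0\}$ and

$$r_P(x)=\Phi_P(x)=\mathbb E_P\Big(x-\sum_i\xi_i\Big)_+=\frac{x^{s+1}}{(s+1)!}.$$

Adding uncoupled identity blocks gives all larger $n$ and $m$. □

## 3 Exponential rate of convergence

Let $P_K$ be the empirical distribution of $K$ independent samples from $P$. Theorem 4 of [8] provides unspecified positive constants $\bar L(\varepsilon)$ and $\bar\beta(\varepsilon)$ such that

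$$\mathbb P\{d(S(P_K),S(P))\ge\varepsilon\}\le\bar L(\varepsilon)\exp(-K\bar\beta(\varepsilon)).\tag{10}$$

The results of section 2 make the dependence on $\varepsilon$ explicit.

**Theorem 3** *Under Assumption 1, there are $c,C>0$, depending on the instance, such that (10) holds with $\bar L(\varepsilon)=C$ and $\bar\beta(\varepsilon)=c\,\varepsilon^{2\theta_+}$. In the cases of Theorem 2, $\theta_+$ may be replaced by $s+1$.*

*Proof* Let $U_K=\sup_{x\in X}\|\Phi_{P_K}(x)-\Phi_P(x)\|$. If the error bound has order $\theta$, then (4) gives $d(S(P_K),S(P))^\theta\lesssim U_K$.

The family $\{F(x,\cdot):x\in X\}$ is bounded and has uniform $\delta$-covers of size $O(\delta^{-n})$. Dudley's entropy bound gives $\mathbb EU_K\lesssim K^{-1/2}$, and the bounded differences inequality gives $\mathbb P\{U_K\ge\mathbb EU_K+t\}\le\exp(-c_1Kt^2)$; see [2]. Together they imply $\mathbb P\{U_K\ge t\}\le C\exp(-c_2Kt^2)$ for all $t>0$. Take $t$ to be a suitable multiple of $\varepsilon^\theta$. □

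## 4 Lower bounds

A random recourse matrix lets the second stage compute $p$th powers of the coordinates of $\xi$. Chaining these coordinates produces a constraint that behaves like $x_{i+1}\ge x_i^{k+1}$, where $k=p^{s-1}$. The same random vector then serves all $n$ links of a second chain.

### 4.1 An instance with two nested chains

Fix integers $n,s,p\ge1$, and set

$$m=n+2+(s-1)p,\qquad k=p^{s-1},\qquad\Lambda=nsp^2.$$

Let $X=[0,1]^n$, and let $P$ be uniform on $[0,1]^s$. The second stage variables are $y_0,\dots,y_n$, $z_0$, and $z_{j,i}$ for $1\le j<s$ and $1\le i\le p$. With the conventions $z_{j,0}=1$ and $x_{n+1}=0$, the second stage is

$$\begin{aligned}
0\le z_0&\perp\Lambda(z_0-\xi_s)\ge0,\\
0\le z_{j,i}&\perp\Lambda(z_{j,i}-\xi_jz_{j,i-1})\ge0&&(1\le i<p),\\
0\le z_{j,p}&\perp\Lambda(z_{j,p}+\xi_jz_{j,p-1}-\xi_{j+1})\ge0,\\
0\le y_i&\perp y_i+\xi_1z_0+\textstyle\sum_jz_{j,p}-\xi_sx_i+x_{i+1}\ge0&&(1\le i\le n),\\
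0\le y_0&\perp y_0+x_1+\xi_1-2\ge0.
\end{aligned}\tag{11}$$

The first stage integrand has the components

$$F_1=\xi_sy_1+x_1+y_0-\tfrac32,\qquad F_i=\xi_sy_i-y_{i-1}\quad(2\le i\le n).\tag{12}$$

Apart from $3/2$, all coefficients are integers of absolute value at most $\max\{2,\Lambda\}$. Define

$$b(\xi)=\xi_1\xi_s+\sum_{j=1}^{s-1}(\xi_{j+1}-\xi_j^p)_+.$$

**Lemma 4** *The instance (11)–(12) satisfies Assumption 1. For every distribution $Q$ on $\Xi$, $S(Q)$ is the set of minimizers over $X$ of*

$$J_Q(x)=\frac12\sum_{i=1}^n\mathbb E_Q\big(\xi_sx_i-x_{i+1}-b(\xi)\big)_+^2+\Big(\frac12-\mathbb E_Q\xi_1\Big)x_1.$$

*Proof* Parts (i) and (ii) of Assumption 1 are clear. Put $y'=(y_1,\dots,y_n)$. In the quadratic form of $G(\xi)$, the terms coupling $x$ and $y'$ cancel. The terms coupling $y'$ and $z$ have total absolute value at most $\sqrt{ns}\,\|y'\|\|z\|$.

The adjacency matrix of a path with $p$ vertices has norm $2\cos(\pi/(p+1))$. So the terms in $z$ alone sum to at least

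$$\Lambda\Big(1-\cos\frac{\pi}{p+1}\Big)\|z\|^2\ge\Lambda p^{-2}\|z\|^2=ns\|z\|^2.$$

The whole form is therefore at least $(x_1+y_0)^2+\frac12\|y'\|^2+\frac12\|z\|^2$. This proves part (iii).

Solving (11) from the top gives $z_0=\xi_s$, $z_{j,i}=\xi_j^i$ for $i<p$, and $z_{j,p}=(\xi_{j+1}-\xi_j^p)_+$. Then

$$y_i=\big(\xi_sx_i-x_{i+1}-b(\xi)\big)_+\quad(i\ge1),\qquad y_0=2-x_1-\xi_1.$$

By (12), $\Phi_Q=\nabla J_Q$ on $X$. Since $J_Q$ is convex, the assertion follows. □

**Lemma 5** *Let $\phi(t)=\max_{\xi\in\Xi}(t\xi_s-b(\xi))$. Then $\phi(t)>0$ for $0<t\le1$, and $\phi(t)\le t^{k+1}$ for $0<t\le1/4$.*

*Proof* The choice $\xi_1=t/2$, $\xi_{j+1}=\xi_j^p$ gives $\phi(t)\ge(t/2)^{k+1}$.

Now let $t\le1/4$ and $t\xi_s>b(\xi)$. Put $\Sigma_j=\sum_{i<j}(\xi_{i+1}-\xi_i^p)_+$. Then $\xi_1<t$ and $\Sigma_s<t$. We claim that

$$\xi_j\le\xi_1^{p^{j-1}}+\Sigma_j\qquad(1\le j\le s).$$

This is clear for $j=1$. The right side is always at most $1/2$, and $\tau\mapsto\tau^p$ is increasing and 1-Lipschitz on $[0,1/2]$. So the claim for $j$ gives $\xi_j^p\le\xi_1^{p^j}+\Sigma_j$, which implies the claim for $j+1$. Consequently,

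$$t\xi_s-b(\xi)\le t(\xi_1^k+\Sigma_s)-\Sigma_s\le t^{k+1}.\qquad\square$$

### 4.2 Stability and sampling lower bounds

Set

$$\theta_-=2(k+1)^n-1.$$

For $0<t\le1/4$, let $Q_t$ have density $1+6t^{\theta_-}(2\xi_1-1)$ on $\Xi$. Since $\theta_-\ge3$, this density lies between $1/2$ and $3/2$. Hence Assumption 1 also holds with $Q_t$ in place of $P$.

**Theorem 4** *For the instance (11)–(12), $S(P)=\{0\}$. For every $0<t\le1/4$, the following assertions hold.*

*(i) $\mathbb D_{TV}(P,Q_t)=3t^{\theta_-}$, and every $x\in S(Q_t)$ has $x_1\ge t/2$.*

*(ii) Let $\hat x$ be any estimator based on $K\le t^{-2\theta_-}/24$ independent samples. For at least one $Q\in\{P,Q_t\}$, sampling from $Q$ gives $d(\hat x,S(Q))\ge t/4$ with probability at least $1/4$.*

*(iii) If (10) holds for all $K$ with $\varepsilon=t/4$, then $\bar\beta(\varepsilon)\le12(4\varepsilon)^{2\theta_-}$.*

*Moreover, the instance has no error bound of order less than $\theta_-$.*

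*Proof* We have $J_P\ge0=J_P(0)$. If $J_P(x)=0$, continuity in $\xi$ gives $\phi(x_i)\le x_{i+1}$ for every $i$. Since $x_{n+1}=0$, Lemma 5 forces $x_n=\dots=x_1=0$.

(i) Direct integration gives the value of $\mathbb D_{TV}$, and also $\mathbb E_{Q_t}\xi_1=\frac12+t^{\theta_-}$. Consider the point $x(t)$ with coordinates $x_i(t)=t^{(k+1)^{i-1}}$. By Lemma 5, the first $n-1$ positive parts in $J_{Q_t}(x(t))$ vanish for every $\xi$, and the last is at most $t^{(k+1)^n}$. Hence

$$J_{Q_t}(x(t))\le\tfrac12t^{\theta_-+1}-t^{\theta_-+1}=-\tfrac12t^{\theta_-+1}.$$

On the other hand, $J_{Q_t}(x)\ge-t^{\theta_-}x_1$ on $X$. So every minimizer has $x_1\ge t/2$.

(ii) We use Le Cam's two-point argument [17]. The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(Q_t\|P)\le\chi^2(Q_t\|P)=12t^{2\theta_-}.$$

By Pinsker's inequality, $|P^K(\mathcal E)-Q_t^K(\mathcal E)|\le1/2$ for every event $\mathcal E$, where the superscript denotes the product measure. Take $\mathcal E=\{\hat x_1\ge t/4\}$. Then $P^K(\mathcal E)+Q_t^K(\mathcal E^c)\ge1/2$, and (i) gives the assertion.

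(iii) Let $\mathcal E_K$ be the set of samples for which the SAA problem has a first stage solution of norm at least $t/4$. By (i) and Theorem 3 applied to $Q_t$, we have $Q_t^K(\mathcal E_K)\to1$. The data processing inequality gives

$$Q_t^K(\mathcal E_K)\log\frac1{P^K(\mathcal E_K)}\le12Kt^{2\theta_-}+\log2.$$

Divide by $K$, let $K\to\infty$, and compare with (10).

Finally, an error bound of order $\theta$, together with (4) and (i), implies $t^\theta\lesssim t^{\theta_-}$ as $t\downarrow0$. Hence $\theta\ge\theta_-$. □

**Remark 1** Take $p=2$ and $t=1/4$. Then $m=n+2s$, and the sample size in (ii) is $16^{\theta_-}/24$, where $\theta_->2^{n(s-1)}$. For example, $(n,m,s)=(6,12,3)$ gives $\theta_-=31249$. None of these dimensions exceeds those of the test problem in [8]. A perturbation of size $3\cdot4^{-31249}$ in total variation then moves the solution by at least $1/8$.

**Corollary 1** *The estimate (2) holds. In addition, for $m\ge n+2$,*

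$$2^{n+1}-1\le\theta(n,m,1)\le3\cdot2^n.$$

*Proof* Uncoupled second stage variables can be added with an identity block. For $s=1$ we have $k=D=1$, and Theorems 1 and 4 give the stated bounds.

Let $s\ge2$ and $m\ge2(n+s)$. The ratio $(m-n-2)/(s-1)$ is at least $\max\{2,m/(2s)\}$. Its integer part $p$ is therefore at least $\max\{2,m/(3s)\}$. Theorem 4 gives $\theta(n,m,s)\ge p^{n(s-1)}$.

For the upper bound, use $\binom ab\le(\mathrm ea/b)^b$, $2m+s\le5m/2$ and $s-1\ge s/2$. These give $D\le(10\mathrm em/s)^{s-1}$, so $D+1\le(28m/s)^{s-1}$. Since $s+2\le4^{s-1}$, we obtain $\theta_+\le(112m/s)^{n(s-1)}$. □

## 5 Concluding remarks

Under Assumption 1, the growth function of [8] is always bounded below by a power of its argument. For $s\ge2$ and $m\ge2(n+s)$, estimate (2) identifies the worst order up to an absolute constant in the base. Theorem 4 shows that this loss belongs to the problem itself: neither another residual function nor another estimator can avoid it. It is a worst-case statement, and Theorem 2 gives two easily checked conditions under which the order is only $s+1$.

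We have not determined the best constant in the base of (2). Our upper bound also leaves open unbounded supports, and recourse matrices that are P-matrices but not positive definite.

## References

1. Borwein, J.M., Li, G., Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. SIAM J. Optim. **24**, 498–527 (2014)
2. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
3. Chen, X., Guo, J., Lee, S.: Discrete approximation of differential two-stage stochastic linear complementarity problems. arXiv:2611.16501 (2026)
4. Chen, X., Shapiro, A., Sun, H.: Convergence analysis of sample average approximation of two-stage stochastic generalized equations. SIAM J. Optim. **29**, 135–161 (2019)
5. Chen, X., Sun, H., Xu, H.: Discrete approximation of two-stage stochastic and distributionally robust linear complementarity problems. Math. Program. **177**, 255–289 (2019)
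6. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
7. Jeronimo, G., Perrucci, D., Tsigaridas, E.: On the minimum of a polynomial function on a basic closed semialgebraic set and applications. SIAM J. Optim. **23**, 241–255 (2013)
8. Jiang, J., Chen, X., Chen, Z.: Quantitative analysis for a class of two-stage stochastic linear variational inequality problems. Comput. Optim. Appl. **76**, 431–460 (2020)
9. Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hungar. **38**, 213–221 (1999)
10. Li, G., Mordukhovich, B.S., Nghia, T.T.A., Pham, T.S.: Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. Math. Program. **168**, 313–346 (2018)
11. Mangasarian, O.L., Shiau, T.H.: Error bounds for monotone linear complementarity problems. Math. Program. **36**, 81–89 (1986)
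12. Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects m-homogeneous structures. Appl. Math. Comput. **24**, 101–113 (1987)
13. Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. **20**, 485–502 (2009)
14. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)
15. Rockafellar, R.T., Sun, J.: Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging. Math. Program. **174**, 453–471 (2019)
16. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
17. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
18. Wang, T., Pang, J.S.: Global error bounds for convex quadratic inequality systems. Optimization **31**, 1–12 (1994)
19. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997 (2026)
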